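# Nonconvergent Replicator Time Averages in Games Where Almost All Best-Reply Orbits Converge

Claude

*Autonomous unpublished manuscript*

We construct an open set of $9\times 9$ bimatrix games in which the best-reply dynamics converges to a strict equilibrium from almost every initial condition, whereas, for an open set of initial conditions, no accumulation point of the time average of the replicator dynamics is a Nash equilibrium. In larger games, obtained by adding strictly dominated strategies, the second set can contain the barycenter and have relative measure arbitrarily close to one. Time is continuous throughout.

*Key words:* replicator dynamics; best-reply dynamics; time average; invariant torus; adiabatic invariant

*MSC2020 subject classification:* Primary: 91A22; secondary: 91A26, 34C29

**1. Presentation.** Let $(A,B)$ be a bimatrix game. The *replicator dynamics* is

$$\dot x^i=x^i\big((Ay)^i-xAy\big),\qquad \dot y^j=y^j\big((xB)^j-xBy\big),\tag{RD}$$

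with time averages $X_t=\frac1t\int_0^tx_s\,ds$ and $Y_t=\frac1t\int_0^ty_s\,ds$. The *best-reply dynamics* is

$$(\dot X,\dot Y)\in \mathrm{BR}(X,Y)-(X,Y).\tag{BRD}$$

Up to a change of time, it is continuous fictitious play.

Gaunersdorfer and Hofbauer [7] found that in many games the averages of (RD) have the same asymptotics as the orbits of (BRD). Hofbauer, Sorin, and Viossat [9] gave a general reason. Along an interior orbit of (RD), the limit set of $(X_t,Y_t)$ is invariant and internally chain transitive under (BRD). In particular, if the average converges, its limit is a Nash equilibrium. Mertikopoulos and Sandholm [11] extended this to other regularized dynamics.

A chain transitive set may attract almost no orbit of (BRD). These theorems therefore leave open whether the *typical* outcomes of the two dynamics agree. Basins of equilibria can differ; see Castro [4] for one population. On the other hand, Biggar and Papadimitriou [3] show that a periodic sequence of pure profiles is stable under one dynamics if and only if it is stable under the other. One might thus expect that, in a generic game where almost all best-reply orbits converge, almost all replicator averages converge too. This is false.

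THEOREM 1.1. *There is a nonempty open set of $9\times9$ bimatrix games in each of which:*

(a) *for Lebesgue almost every initial condition,* (BRD) *has a unique solution, and it converges to a strict Nash equilibrium;*

(b) *for a nonempty open set of interior initial conditions of* (RD)*, no accumulation point of $(X_t,Y_t)$ is a Nash equilibrium. In particular, $(X_t,Y_t)$ does not converge.*

THEOREM 1.2. *For every $\kappa>0$ there is a nonempty open set of square bimatrix games, of a size depending on $\kappa$, in which* (a) *holds and* (b) *holds on an open set that contains the barycenter and has relative Lebesgue measure greater than $1-\kappa$.*

Full measure is impossible, because a strict equilibrium has an open basin under (RD).

In our games each strategy has a *type* and a *generation*. The types play a $3\times3$ game in which invariant tori keep some replicator orbits away from the boundary. The generations replace one another more and more slowly, as in the example of Shapley [14]. Each replacement disturbs the types, and there are infinitely many of them. The main point is that this turnover can be made to *contract* the volume enclosed by the tori, although (RD) as a whole preserves a volume (Eshel and Akin [6], Hofbauer [8]). The contraction absorbs the disturbances.

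The games are defined in §2, and (a) is proved in §3. Sections 4 and 5 study the types. The two theorems are proved in §§6 and 7.

**2. The games.** The *small game* is

$$A=\begin{pmatrix}1&-1&1\\0&0&0\\-3\varepsilon&\varepsilon&\varepsilon\end{pmatrix},\qquad B=\begin{pmatrix}-b&0&10\varepsilon\\ b&0&-6\varepsilon\\-b&0&2\varepsilon\end{pmatrix}.$$

In the *large game*, rows are pairs $(i,k)$ and columns are pairs $(j,l)$, with types $i,j\in\{1,2,3\}$ and generations $k,l\in\mathbb Z/3$. Let $d\in\{0,1,2\}$ be the residue of $k-l$. The payoffs are

$$\hat A_{ik,jl}=(1-\nu d\,\mathbf 1_{i=1})A_{ij}+\delta P_d,\qquad \hat B_{ik,jl}=B_{ij}+\delta Q_d,\tag{1}$$

where $(P_0,P_1,P_2)=(0,1,-4)$, $(Q_0,Q_1,Q_2)=(1,0,-4)$, and $\delta=\varepsilon^3$.

A $9\times9$ game is *nearby* if its payoffs differ from (1) by less than $\eta$ and, for each player, the affine map from his mixed strategies to the opponent's payoff vectors modulo constants is injective. Nearby games form a nonempty open set.

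We first fix $b$ slightly above $2$. We then take $\nu$, $\varepsilon$, and $\eta$ small, in this order. Constants in $O(\cdot)$ do not depend on these three numbers, nor on the large number $L$ of §6.

**3. Best-reply dynamics.** The argument uses the improvement principle of Monderer and Sela [12]; see also Berger [2].

PROPOSITION 3.1. *Property* (a) *holds in every nearby game. It remains true after adding strategies that are strictly dominated by the original ones.*

PROOF. Write (BRD) as fictitious play for $t\ge1$. Consider the scores $t(\hat AY_t,X_t\hat B)$ of the original strategies modulo constants, where $(\hat A,\hat B)$ now denotes the game at hand. The initial score in $\mathbb R^{16}$ is an affine function of full rank of the initial condition. Hence it suffices to treat almost every initial score.

The velocity of the score is constant on each open cone where both best replies are unique. No unilateral deviation between original strategies leaves the deviator's payoff unchanged. On a facet where just two strategies of one player are tied, the normal velocity is therefore nonzero, and it is the same on both sides. So the solution crosses the facet in a unique way, the crossing preserves volume, and the switching player moves to a better reply against the opponent's current pure strategy.

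The scores that reach a face of codimension two after finitely many crossings lie in countably many hyperplanes. By volume preservation, the number of crossings before time $T$, integrated over a bounded set of initial scores, is at most $T$ times the flux through the facets in a large ball. It is thus finite almost everywhere. Consequently, almost every solution is unique for all time and follows an improvement path.

An improvement that changes a type moves forward along one of the chains

$$31\to21\to11,\qquad 12\to22\to32,\qquad 23\to33\to13,$$
$$11\to12\to13,\qquad 23\to22\to21,\qquad 31\to32\to33.$$

The only cycle is $11\to12\to22\to21\to11$. Suppose it is followed forever, and let $m$ be the weight of row type 1 in $X_t$. The weight of row type 3 tends to zero. Whenever a column of type 2 is a best reply, comparison with types 1 and 3 gives

$$b(1-2m)\le O(\delta)+o(1),\qquad \varepsilon(16m-6)\le O(\delta)+o(1).$$

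These inequalities are incompatible for large $t$.

The pair of types is thus eventually constant. It equals $13$, since otherwise a better type would overtake one of the current ones. For this pair, both payoffs strictly decrease with $d$, so only finitely many further switches occur. The final profile admits no better reply and is a strict equilibrium. □

**4. Normal form for the small game.**

**4.1. A family of vector fields.** Use the coordinates $z=(p,q,u,v)$ given by

$$p=\log\frac{x^1}{x^2},\quad q=\log\frac{y^1}{y^2},\quad u=\log\frac{2x^3}{x^2},\quad v=\log\frac{2y^3}{y^2}.\tag{2}$$

We need a deformation of (RD) with parameter $\xi=(a,a_1,a_2,a_3,w_0,w_1,\mu)$, where $w_0,w_1\ge0$ and $\mu\in\mathbb R^4$. Let $x$ and $y$ be the probability vectors proportional to

$$(w_0e^p+w_1e^{ap},\,1,\,e^u/2)\quad\text{and}\quad(e^q,\,1,\,e^v/2).$$

Define $Z_\xi$ by

$$\dot p=\sum_ja_jA_{1j}y^j+\mu_1,\quad \dot q=(xB)^1+\mu_2,\quad \dot u=(Ay)^3+\varepsilon\mu_3,\quad \dot v=(xB)^3+\varepsilon\mu_4 .$$

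This field is divergence free on $\mathbb R^4$. It is (RD) for the small game when $\xi$ belongs to

$$\Xi_0=\{a=a_1=a_2=a_3=1,\ w_0+w_1=1,\ \mu=0\}.$$

We work with $\xi$ near $\Xi_0$ and $z$ near the rest point $(-\log2,-\log2,0,0)$. For fixed $v$, both $\dot p$ and $\dot u$ are affine in $y^1$, and $\dot p$ has nonzero slope. The same holds for the other player. Hence $Z_\xi$ has the form

$$\dot p=F(q,v),\quad \dot q=-G(p,u),\quad \dot u=\varepsilon\big(f(v)+\varphi(v)F\big),\quad \dot v=-\varepsilon\big(g(u)+\psi(u)G\big).\tag{3}$$

The six functions are analytic, also in $\xi$, and do not depend on $\varepsilon$. On $\Xi_0$,

$$F=1-2y^2,\qquad f=e^v-1,\qquad \varphi=-3-f,$$
$$G=b(1-2x^2),\qquad g=2(e^u-1),\qquad \psi=-(10+g)/b,\tag{4}$$

where the superscripts on $x,y$ are indices.

PROPOSITION 4.1. *There are $b>2$, a compact interval $\Lambda$, and a compact neighborhood $\Xi$ of $\Xi_0$ with the following property. For each $n$ and small $\varepsilon$ there are embeddings $(\theta,\lambda)\mapsto z$ of $\mathbb T^3\times\Lambda$, analytic in $(\theta,\lambda,\xi,\varepsilon)$ up to $\varepsilon=0$, in which $Z_\xi$ differs by $O(\varepsilon^n)$ from*

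$$\dot\theta_1=\omega_1(\theta_2,\theta_3,\lambda),\quad \dot\theta_2=\varepsilon\,\omega_2(\theta_3,\lambda),\quad \dot\theta_3=\varepsilon^2\omega_3(\lambda),\quad \dot\lambda=0.\tag{5}$$

*The $\omega_i$ are positive and analytic, also in $(\xi,\varepsilon)$. At $\varepsilon=0$:*

(i) *the tori $\lambda=\mathrm{const}$ bound nested compact regions;*

(ii) *Lebesgue measure has a density independent of $\theta$;*

(iii) *the means $\bar\omega_i(\lambda)$ over $\mathbb T^3$ have nonvanishing Wronskian.*

The proof occupies §§4.2–4.4.

**4.2. Averaging.** We recall the usual averaging procedure. Let $R$ generate an analytic volume-preserving circle action, and let $\omega>0$ be invariant. Given a divergence-free field $\Gamma$ with zero mean under the action, solve

$$[R,\Gamma_0]=\Gamma/\omega,\qquad \omega R\chi=\Gamma_0\omega$$

by integration along the circles, with zero means. Then $\Gamma_1=\Gamma_0+\chi R$ satisfies $[\omega R,\Gamma_1]=\Gamma$. Taking divergences shows that $\operatorname{div}\Gamma_1$ is invariant. It has zero mean, so it vanishes.

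The flows of such fields successively replace the terms of a divergence-free expansion $\omega R+\varepsilon Z_1+\varepsilon^2Z_2+\cdots$ by their means, up to any finite order. These changes of variables preserve volume and are analytic, even at fixed points of the action. The procedure applies near a nondegenerate center of a planar Hamiltonian system with parameters.

First make the volume-preserving change

$$U=u-\varepsilon\varphi(v)p,\qquad V=v-\varepsilon\psi(U)q.$$

From (3),

$$\begin{aligned}\dot U&=\varepsilon f(V)+\varepsilon^2(\varphi'g\,p+\psi f'q+\varphi'\psi\,pG)+O(\varepsilon^3),\\ \dot V&=-\varepsilon g(U)-\varepsilon^2(\varphi g'p+\psi'f\,q+\varphi\psi'\,pG)+O(\varepsilon^3).\end{aligned}\tag{6}$$

At $\varepsilon=0$, the pair $(p,q)$ turns around a center while $(U,V)$ is frozen. Let $\theta_1$ be its angle variable and $2\pi I$ the enclosed area. Denote by $\bar p$, $\bar q$, and $W$ the means of $p$, $q$, and $pG$ along the orbit. They are functions of $(I,U,V)$.

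Average over $\theta_1$. The first change of variables leaves $U$ and $V$ unchanged, because the first-order terms in (6) are already invariant. The second replaces $p,q,pG$ in (6) by $\bar p,\bar q,W$. The $(U,V)$-divergence of the resulting second-order terms is

$$\Delta=\{\bar p,\varphi g\}+\{\bar q,\psi f\}+\{W,\varphi\psi\},\tag{7}$$

where $\{h_1,h_2\}=\partial_Uh_1\,\partial_Vh_2-\partial_Vh_1\,\partial_Uh_2$.

The averaged field in $(I,U,V)$ is divergence free and tangent to $I=0$. Its first-order $I$-component therefore has zero $I$-derivative and vanishes. Its leading term is thus $\varepsilon(0,f,-g)$, which again has a center. Let $E(U,V)$ be the Hamiltonian, with $E_U=g$, $E_V=f$, and minimum $0$. Let $\theta_2$ be the angle variable and $J$ the area of $\{E\le h\}$.

Now average over $\theta_2$. The remaining field in $(I,J)$ has order $\varepsilon^2$ and preserves area. It is Hamiltonian, with leading term

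$$\dot I=-\varepsilon^2H_J,\qquad \dot J=\varepsilon^2H_I.$$

Tangency to $I=0$ and the divergence theorem give

$$H|_{I=0}=0,\qquad H_I=\iint_{E\le h}\Delta\,dU\,dV.\tag{8}$$

On an annulus of regular closed level curves of $H$ in $\{I,J>0\}$, take for $\lambda$ the full planar Hamiltonian $H+O(\varepsilon)$ and for $\theta_3$ its angle variable. This yields (5), (i), and (ii).

It remains to find such an annulus on which (iii) holds. These conditions are open, so we may assume (4).

**4.3. The function $H$.** Put $r_1=e^U/2$, $r_2=e^V/2$, and $\tau=1-2/b$. The fast center is $p_*=\log(1-r_1)$, $q_*=\log(1-r_2)$. At this point

$$G_p=\tfrac b2(1-r_1),\quad G_{pp}=r_1G_p,\qquad F_q=\tfrac12(1-r_2),\quad F_{qq}=r_2F_q.$$

For $I=0$, (7) becomes

$$\Delta=\frac{r_1}{1-r_1}\,(1+f)\,g-\frac2b\,\frac{r_2}{1-r_2}\,(1+g/2)\,f.$$

On $\{E\le h\}$, integration by parts gives $\iint f\,k(U)=0$ and $\iint g\,k(U)=\iint(h-E)k'(U)$ for any smooth $k$. The same holds with the variables exchanged. Hence

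$$H_I|_{I=0}=\iint(h-E)\Big[\frac{r_1}{(1-r_1)^2}-(1-\tau)\frac{r_2}{(1-r_2)^2}\Big].$$

The two fractions equal $2+3g+\frac52g^2+\cdots$ and $2+6f+10f^2+\cdots$. The linear terms integrate to zero. Since $E=U^2+V^2/2+\cdots$, the integrals of $h-E$, $(h-E)g^2$, and $(h-E)f^2$ are, to leading order, $\sqrt2\pi$ times $h^2/2$, $h^3/3$, and $h^3/6$. Therefore

$$H_I|_{I=0}=\sqrt2\pi\big(\tau h^2-\tfrac56h^3\big)+O(\tau h^3+h^4).\tag{9}$$

Next we compute the term linear in $I$. Up to $O(I^2)$, the variances of $p$ and $q$ along the fast orbit are

$$s_p=I\sqrt{F_q/G_p},\qquad s_q=I\sqrt{G_p/F_q},$$

and $W=G_ps_p=F_qs_q$. The means of $F$ and $G$ vanish, so $\bar p=p_*-r_1s_p/2$ and $\bar q=q_*-r_2s_q/2$ to the same order. Thus

$$\bar p-W/b=p_*-s_p/2+O(I^2),\qquad \bar q-W=q_*-s_q/2+O(I^2).$$

At $U=V=0$, (7) and (4) give

$$\Delta=-\varphi g'\,\partial_V(\bar p-W/b)+\psi f'\,\partial_U(\bar q-W)=\frac{6I}{4\sqrt b}-\frac{10I}{4\sqrt b}+O(I^2).$$

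Together with (8) and (9), this shows that

$$H=\sqrt2\pi\,Ih\Big[\tau h-\frac56h^2-\frac I{2\sqrt2}+O\big(\tau h^2+h^3+\tau I+Ih+I^2\big)\Big].\tag{10}$$

**4.4. Closed curves and their frequencies.** Set $h=\frac65\tau\tilde h$ and $I=\frac{12\sqrt2}5\tau^2\tilde I$. After a constant rescaling of time, the planar system converges analytically, as $\tau\downarrow0$, to the system with Hamiltonian

$$H_0=\tilde I\tilde h(\tilde h-\tilde h^2-\tilde I).$$

In the region $0<\tilde I<\tilde h-\tilde h^2$, this function has a single critical point, a maximum. The other level sets in the region are ovals. Let $T_0$ be the period of an oval and $T_1$ the time integral of $\tilde h$ along it.

The functions $1,T_0,T_1$ of the level are linearly independent. Indeed, let the level tend to zero. Then $T_1\to\infty$, because the oval approaches the rest point $(\tilde I,\tilde h)=(0,1)$. Any limit of the normalized time measures is carried by the two rest points $(0,0)$ and $(0,1)$. The derivative of $\log\tilde I$ is $\tilde I-2\tilde h+3\tilde h^2$. It has mean zero, and its values at these points are $0$ and $1$. So the limit is carried by $(0,0)$, and $T_1/T_0\to0$. This proves independence. By analyticity, the Wronskian of $1,T_0,T_1$ is nonzero on some interval.

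For $I=0$, the fast frequency is $\frac{\sqrt b}4\sqrt{(1-g/2)(1-f)}$. Along $E=h$, the means of $f$, $g$, and $fg$ vanish. Those of $f^2$ and $g^2$ are $h$ and $2h$ up to $O(h^2)$. The mean fast frequency is therefore

$$\tfrac{\sqrt b}4\big(1-\tfrac3{16}h+O(h^2+I)\big).$$

The period of $E=h$ is $J'(h)=\sqrt2\pi(1+h/8+O(h^2))$. This follows from Stirling's formula, since

$$\int_0^\infty e^{-sh}J'(h)\,dh=\iint e^{-sE}=e^{3s}s^{-s}(2s)^{-2s}\,\Gamma(s)\Gamma(2s).$$

Hence the ratio of the two frequencies is $\varrho\,(1-h/16+O(h^2+I))$, with $\varrho=\sqrt{b/32}$.

Let $R_i=\bar\omega_i/\omega_3$. As functions of the rescaled level, $\tau^2R_2$ and $\tau(R_1-\varrho R_2)$ converge, with their derivatives, to nonzero multiples of $T_0$ and $T_1$. For small $\tau>0$, the Wronskian of $R_1,R_2,1$ is thus nonzero on some interval, and so is that of $\bar\omega_1,\bar\omega_2,\omega_3$. This fixes $b$ and proves Proposition 4.1. □

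**4.5. Enclosed volume.** Let $\mathcal V_\xi(z)$ be the volume enclosed by the torus $\lambda=\mathrm{const}$ through $z$. Let $D_\xi(c)$ be the compact region bounded by the torus $\mathcal V_\xi=c$. After shrinking $\Xi$, fix $c_-<c_*<c_+$ such that a neighborhood of $[c_-,c_+]$ lies in the range of $\mathcal V_\xi$ for all $\xi\in\Xi$ and small $\varepsilon$.

From now on $a=1-\nu$, with $ac_*>c_-$. Three parameters, all with $\mu=0$, play a special role:

- $\xi_0$: $(w_0,w_1)=(1,0)$ and all $a_j=1$;
- $\xi_1$: $(w_0,w_1)=(0,1)$ and all $a_j=1$;
- $\xi_2$: $(w_0,w_1)=(1,0)$ and all $a_j=a$.

The map $\Sigma(p,q,u,v)=(ap,q,u,v)$ carries $Z_{\xi_1}$ to $Z_{\xi_2}$. It multiplies $I$, $\bar p$, and $W$ by $a$, and divides $\varphi$ by $a$. By (7) and (8) it multiplies $H$ by $a$, so it matches the tori at $\varepsilon=0$. Its Jacobian is $a$. Hence, for $c$ near $c_*$,

$$\Sigma\,D_{\xi_1}(c)\subset D_{\xi_2}\big(ac+O(\varepsilon)\big).\tag{11}$$

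**5. Two confinement properties.** Fix $n=4N+6$ in Proposition 4.1, where $N$ is the absolute constant of Lemma 5.2 below. In this section $\varepsilon$ is small and $c\in[c_-,c_+]$.

**5.1. Slow changes.** The first property is a version of the classical adiabatic invariance of enclosed volume; see Kasuga [10].

PROPOSITION 5.1. *Let $\xi(t)\in\Xi$ be defined on an interval $[t_1,t_2]$ of length at most $\varepsilon^{-5}$, with*

$$|\dot\xi|=O(\delta),\qquad \int|\dot\xi|=O(1),\qquad \int|\ddot\xi|=O(\delta).$$

*A solution of $\dot z=Z_{\xi(t)}(z)$ that starts in $D_{\xi(t_1)}(c)$ remains in $D_{\xi(t)}(c+O(\varepsilon))$.*

PROOF. Differentiate the identity $\operatorname{vol}D_\xi(c)=c$ with respect to $\xi$. By Proposition 4.1(ii), the function $k=\partial_\xi\mathcal V_\xi|_{\varepsilon=0}$ has mean zero over $\mathbb T^3$. Let $k_1$ be its mean over $\theta_1$, and $k_2$ its mean over $(\theta_1,\theta_2)$. Solve

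$$\omega_1\partial_{\theta_1}\chi_1=k-k_1,\qquad \omega_2\partial_{\theta_2}\chi_2=k_1-k_2,\qquad \omega_3\partial_{\theta_3}\chi_3=k_2,$$

with $\chi_2$ independent of $\theta_1$, and $\chi_3$ independent of $\theta_1,\theta_2$. By (5), the function $\chi=\chi_1+\chi_2/\varepsilon+\chi_3/\varepsilon^2$ satisfies $Z_\xi\chi=\partial_\xi\mathcal V_\xi+O(\varepsilon)$. In the region covered by the tori,

$$\frac d{dt}\big(\mathcal V_\xi-\chi\cdot\dot\xi\big)=O\big(\varepsilon^n+\varepsilon|\dot\xi|+\varepsilon^{-2}|\dot\xi|^2+\varepsilon^{-2}|\ddot\xi|\big).$$

Since $\delta=\varepsilon^3$, both $\chi\cdot\dot\xi$ and the integral of the right side are $O(\varepsilon)$. Apply this from the last time at which $\mathcal V_\xi=c$. □

**5.2. Invariant tori.** Codimension-one tori persist in volume-preserving systems, by results of Cheng and Sun [5], Herman (see [16]), and Xia [15]. We need polynomial bounds, so we include a proof by the usual KAM iteration.

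Call a vector field *balanced* if it is tangent, at some point, to each compact connected hypersurface in its domain. A divergence-free field on $\mathbb R^4$ is balanced, since its flux through such a hypersurface is zero. The property survives restrictions and changes of coordinates.

LEMMA 5.2. *There are constants $N,K,\rho_0$ such that the following holds for $0<\rho<\rho_0$. Let $Z=(\omega(r),0)+R(\theta,r)$ be a balanced field on $\mathbb T^3\times(-\rho,\rho)$. Suppose that it extends holomorphically to $|\operatorname{Im}\theta|<\rho$, $|r|<\rho$, with*

$$|\omega|\le1/\rho,\qquad |R|\le\rho^N,$$

*and that $|\det(\omega,\omega',\omega'')|\ge\rho$ for real $r$. Then there is an embedding $\Phi$ of $\mathbb T^3\times[-\rho^2,\rho^2]$ into $\mathbb T^3\times(-\rho/2,\rho/2)$, within $O(\rho)$ of the inclusion in $C^3$, such that $S=r\circ\Phi^{-1}$ satisfies $|ZS|\le\rho^{-K}S^2$.*

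PROOF. The exponents $C,C_1,C_2$ below are absolute and independent of $N$; the value of $C$ may change. We take $N$ large and then $\rho_0$ small.

*Choice of a frequency.* Let $e$ be a unit vector and $k=e\cdot\omega$. On $[-\rho/4,\rho/4]$, Cauchy's estimates and the determinant bound give

$$\max_{j\le3}|k^{(j)}|\le\rho^{-C},\qquad \max_{j\le2}|k^{(j)}(r)|\ge\rho^C\quad\text{for every }r.$$

Divide the interval into polynomially many pieces, on each of which one of $k,k',k''$ is at least $\rho^C/2$ in absolute value. It follows, as in Pyartli [13], that $\{|k|<s\}$ has measure at most $\rho^{-C}\sqrt s$. Summing over $m\in\mathbb Z^3\setminus\{0\}$, with $s=\rho^{C_1}|m|^{-8}$, we find $|r_*|\le\rho/4$ such that

$$|m\cdot\omega(r_*)|\ge\rho^{C_1}|m|^{-7}\quad\text{for all }m\ne0.$$

Put $C_2=C_1+20$. Then $|m\cdot\omega(r)|\ge\rho^{C_2}$ for $0<|m|\le\rho^{-2}$ and complex $|r-r_*|<\rho^{C_2}$.

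*Averaging.* On this smaller domain write $Z=(\omega,0)+\bar Z(r)+R$, initially with $\bar Z=0$. For $\Gamma=(\Gamma^\theta,\Gamma^r)$,

$$[(\omega,0),\Gamma]=\big(\omega\cdot\partial_\theta\Gamma^\theta-\omega'\Gamma^r,\ \omega\cdot\partial_\theta\Gamma^r\big).$$

We can therefore cancel the Fourier modes $0<|m|\le\rho^{-2}$ of $R$ by the time-one map of a field with $|\Gamma|\le\rho^{-C}|R|$. Add the mean of $R$ to $\bar Z$.

Do this $n_1$ times, where $n_1$ depends only on $N$, reducing both widths each time by $1/(2n_1)$ of their initial values. Throughout, $|\bar Z|\le2\rho^N$. The new remainder consists of the Fourier tail, the bracket of $\Gamma$ with $\bar Z+R$, and terms quadratic in $\Gamma$. By Cauchy's estimates its size is at most

$$\rho^{-C}\big(e^{-1/(4n_1\rho)}+\rho^N\big)|R|\le\rho|R|.$$

At the end the remainder is at most $\rho^{n_1}$ on the half-size domain. The total change of variables is within $\rho^{N-C}\le\rho^2$ of the identity in $C^5$.

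Because $Z$ is balanced, the $r$-component of $\bar Z$ is at most $\rho^{n_1}$ for real $r$. By the two-constants theorem it is at most $\rho^{n_1/C}$ for complex $|r-r_*|\le\rho^{C_2}/4$.

Translate $r_*$ to $0$ and add the $\theta$-component of $\bar Z$ to $\omega$. The determinant changes by at most $\rho^{N-C}$. For large $n_1$, all the hypotheses now hold with $\rho$ replaced by $\rho^{C_2+1}$.

*Limit.* Iterate, obtaining radii $\rho_j$ and composed changes of variables $\Phi_j$. These are within $O(\rho)$ of the inclusion in $C^5$ on their real domains. The maps

$$\Phi_j(\theta,0)+r\,\partial_r\Phi_j(\theta,0)$$

change by $O(\rho_j)$ in $C^3$ from one step to the next. They converge to an embedding $\Phi$ with the stated range.

In the coordinates $\Phi_j$, the $r$-component of $Z$ and its first derivatives on $r=0$ tend to zero. Hence, in the coordinates $\Phi$, this component vanishes on $r=0$ together with its first derivatives. Its second derivatives are at most $\rho^{-C}$. Taylor's formula concludes the proof. □

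**5.3. Long waits.** The second property involves no bound on the length of the time interval.

PROPOSITION 5.3. *Let $\xi\in\Xi$. Let $\tilde Z$ be divergence free on $\mathbb R^4$, and holomorphic and within $\varepsilon^n$ of $Z_\xi$ on a fixed complex neighborhood of the tori. Suppose that a path $z$ on $[t_1,t_2]$ starts in $D_\xi(c)$ and satisfies*

$$|\dot z-\tilde Z(z)|\le\exp\Big(-\frac1{2\varepsilon}-\varepsilon^4\min(t-t_1,t_2-t)\Big)\tag{12}$$

*as long as it stays within distance one of that set. Then it remains in $D_\xi(c+\varepsilon)$.*

PROOF. We first remove the angles from (5). The dependence of $\dot\theta_1$ on $\theta_2$ is removed, up to $O(\varepsilon^n)$, by solving

$$(\varepsilon\omega_2\partial_{\theta_2}+\varepsilon^2\omega_3\partial_{\theta_3})\chi=\omega_1-\langle\omega_1\rangle_{\theta_2}$$

order by order, starting at order $\varepsilon^{-1}$. The remaining dependence of $\dot\theta_1$ and $\dot\theta_2$ on $\theta_3$ is removed by integration.

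These changes add analytic functions of size $O(\varepsilon^{-2})$ to $\theta_1$ and $O(\varepsilon^{-1})$ to $\theta_2$. They are valid on a complex domain of width $\rho=\varepsilon^4$. The new frequency vector $(\bar\omega_1,\varepsilon\bar\omega_2,\varepsilon^2\omega_3)$ has Wronskian of order $\varepsilon^3$, and the remainder for $\tilde Z$ is at most $\rho^N$.

Apply Lemma 5.2 around the torus of volume $c+\varepsilon/2$. We obtain a collar separating $D_\xi(c)$ from the boundary of $D_\xi(c+\varepsilon)$. On it there is a function $S$, which we take negative on the inner side, such that

$$|\nabla S|\le\varepsilon^{-K'},\qquad |\tilde ZS|\le\varepsilon^{-K'}S^2$$

for a constant $K'$. Let $m(t)=\exp(-1/(4\varepsilon)-\varepsilon^4(t-t_1))$. On the first half of $[t_1,t_2]$, whenever $S(z)=-m$, we have

$$\frac d{dt}S(z)\le\varepsilon^{-K'}\big(m+e^{-1/(4\varepsilon)}\big)m<\varepsilon^4m=-\dot m.$$

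So the path stays strictly inside the torus $S=0$ up to the midpoint.

Suppose that it later reaches the boundary of $D_\xi(c+\varepsilon)$. Apply the same argument backward from the first such time, with the barrier $S=\exp(-1/(4\varepsilon)-\varepsilon^4(t_2-t))$. It shows that the path is strictly outside the torus at the midpoint, a contradiction. □

**6. Replicator dynamics in the large game.**

**6.1. Rounds.** We divide time into rounds. At the start of a round, each player has a *current* generation. During the round one player, the *mover*, passes to the next generation. A *row round* leads from generations $(k,k)$ to $(k+1,k)$. A *column round* leads from $(k+1,k)$ to $(k+1,k+1)$.

For each type, consider the logarithms of the ratios of frequencies

$$\text{current}/\text{next}\qquad\text{and}\qquad\text{current}/\text{previous}.$$

Call them $\alpha^i,\beta^i$ for the mover and $\gamma^j,\zeta^j$ for the other player. The *spread* of a player is the largest difference between two of his types in the log-ratio of any two given generations.

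Put $L=\alpha^2$, the value for type 2. An interior state is *admissible* if:

(A1) all $\beta^i,\gamma^j,\zeta^j$ exceed $L/20$, and $\beta^i<3L$, $\gamma^j<5L$, $\zeta^j<L$;

(A2) the row spread is less than $L/10$, and the column spread is less than $\delta L$;

(A3) the point (2) formed from the current generations lies in the interior of $D_{\xi_0}(c_*)$ for a row round, and of $D_{\xi_2}(\frac{1+a}2c_*)$ for a column round.

The twelve log-ratios and the four numbers (2) are coordinates on the interior of the state space. So the admissible states with $L$ above any given bound form a nonempty open set.

PROPOSITION 6.1. *Consider* (RD) *in a nearby game, started at an admissible state with $L$ sufficiently large. At time $2L/\delta$ the state is admissible for the next round, with a value $L_+\in[2L,11L]$. During the round:*

- *$\zeta^j\ge L/30$;*
- *the frequency of each type is bounded below by a positive constant;*
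- *the mover's current generation has weight at least $1/2$ up to time $0.8L/\delta$.*

*The same holds if time-dependent disturbances bounded by $e^{-L/30}$ are added to the payoffs.*

**6.2. Proof of Proposition 6.1.** Call *idle* the mover's previous generation and the other player's two noncurrent generations. We work until the end of the round or until one of $\beta^i,\gamma^j,\zeta^j$ falls to $L/30$. Step 3 will exclude the latter. On this interval the idle strategies have weight $O(e^{-L/30})$.

*Step 1: coordinates.* We first describe the *ideal* system, in which the payoffs are exactly (1), and idle strategies and disturbances are absent. The labels "old" and "new" refer to the mover's current and next generations. Write $\sigma_i=1/(1+e^{-s_i})$.

In a column round, let $s_j=\log(y^{j,\rm new}/y^{j,\rm old})$, and define $z$ by (2) from the total nonidle frequencies of the types. Then $\dot s_j=\delta$ and $\dot z=Z_\xi(z)$, with

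$$a_j=a+\nu\sigma_j,\qquad (w_0,w_1)=(1,0),$$
$$\mu=\delta\big(0,\ \sigma_1-\sigma_2,\ 0,\ (\sigma_3-\sigma_2)/\varepsilon\big).$$

As the $s_j$ go from $-\infty$ to $+\infty$, the parameter goes from $\xi_2$ to $\xi_0$.

In a row round, define $s_2,s_3,q,u,v$ in the analogous way. With $x^2$ the total nonidle frequency of type 2, put

$$s_1=\log\frac{x^{1,\rm new}}{x^2}-a\log\frac{x^{1,\rm old}}{x^2},\qquad p=\log\frac{x^{1,\rm old}}{x^2}+\frac1a\log(1+e^{s_1}).$$

Then $x^{1,\rm old}/x^2=(1-\sigma_1)^{1/a}e^p$ and $x^{1,\rm new}/x^2=\sigma_1e^{ap}$. From (1),

$$\dot s_1=\delta(1-\nu\sigma_2),\qquad \dot s_2=\dot s_3=\delta,$$

and $\dot z=Z_\xi(z)$, with

$$a_j=1,\qquad (w_0,w_1)=\big((1-\sigma_1)^{1/a},\,\sigma_1\big),$$
$$\mu=\delta\big(\sigma_1(1-\nu\sigma_2)/a-\sigma_2,\ 0,\ (\sigma_3-\sigma_2)/\varepsilon,\ 0\big).$$

Now the parameter goes from $\xi_0$ to $\xi_1$. In the latter limit, the point (2) of the new generation is $\Sigma z$.

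In both cases $\xi(t)\in\Xi$ for small $\nu$ and $\varepsilon$, and the derivative bounds of Proposition 5.1 hold. The ideal system is globally Lipschitz in $(z,s)$. These variables are Lipschitz functions of the log-frequencies, so their actual velocities differ from the ideal ones by $O(\eta+e^{-L/30})$. In particular, $\dot s_i\ge0.9\,\delta$. By (A2) and (A3), each $s_i$ starts in $[-1.2L,-0.8L]$.

*Step 2: confinement of $z$.* The times at which some $|s_i|\le1/\varepsilon$ form at most three intervals, of total length $O(\varepsilon^{-4})$. On each, Gronwall's inequality keeps the solution within $\varepsilon$ of an ideal solution, provided that $\eta$ is small and $L$ is large. Proposition 5.1 applies to that ideal solution.

There are at most four remaining intervals. On such an interval $[t_1,t_2]$,

$$|s_i(t)|\ge1/\varepsilon+0.9\,\delta\min(t-t_1,t_2-t).$$

The signs of the $s_i$ select one generation for each type of the mover, and hence a $3\times3$ subgame of the nearby game. Let $\tilde Z$ be its replicator field in the coordinates $z$. These are the coordinates (2), with the first one possibly divided by $a$. Thus $\tilde Z$ is divergence free. On a fixed complex neighborhood it is $O(\eta)$-close to the field $Z_\xi$ obtained by setting each $\sigma_i$ to $0$ or $1$.

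While $z$ stays in a fixed bounded set,

$$|\dot z-\tilde Z(z)|=O\big(\max_ie^{-|s_i|}+e^{-L/30}\big).$$

This implies (12), because $\varepsilon^4(t_2-t_1)\le2\varepsilon L$. So Proposition 5.3 applies.

Each of these at most seven intervals increases the bound on the enclosed volume by $O(\varepsilon)$. Therefore

$$z(t)\in D_{\xi(t)}\big(c+O(\varepsilon)\big),\tag{13}$$

where $c$ is the volume in (A3). In particular, $z$ is bounded and all type frequencies are bounded below.

*Step 3: the generations.* Let $m(t)$ be the weight of the mover's next generation. In both kinds of round, the terms $P_d$ and $Q_d$ in (1) give

$$\dot\alpha^i=-\delta,\qquad \dot\beta^i=4\delta,\qquad \dot\gamma^j=\delta(5-6m),\qquad \dot\zeta^j=\delta(1+3m).\tag{14}$$

We claim that the integrated form of (14) holds with errors at most $L/100$.

The perturbation of the payoffs and the idle strategies contribute $O((\eta+e^{-L/30})L/\delta)$. We may assume this is much smaller than $\delta L$. There is no other error for the columns, so their spread increases by less than $\delta L$.

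The only other error concerns rows of type 1. It is $\nu$ times a bounded linear combination of the integrals of $F_l=\sum_jA_{1j}y^{j,l}$, where $l$ runs over the generations. Put $F^*=\sum_lF_l$.

In a row round only one $F_l$ is nonidle, and $\dot p=F^*+O(\delta)$. Since $p$ is bounded, the integrals are $O(L)$.

In a column round, $|s_j-s_2|\le2\delta L$ and $\dot s_j\ge0.9\,\delta$. Hence

$$\int|\sigma_j-\mathbf 1_{s_2>0}|\,dt=O(L).$$

Up to integrated errors $O(L)$, the three columns therefore change generation at the same instant. Moreover, $\dot p$ equals $aF^*$ before that instant and $F^*$ after it, up to such errors. Again the integrals are $O(L)$.

The remaining error is thus $O(\nu L)$, which proves the claim for small $\nu$.

Initially $\alpha^i\in[0.9L,1.1L]$. So $m$ is exponentially close to $0$ for $\delta t\le0.8L$, and exponentially close to $1$ for $\delta t\ge1.2L$. By (14), none of $\beta^i,\gamma^j,\zeta^j$ falls more than $L/100$ below its initial value. They remain above $L/25$, and all the estimates hold for the whole round.

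*Step 4: the next round.* In terms of values at the end of the round, the new log-ratios are

$$\alpha_+=\gamma,\qquad \beta_+=\zeta,\qquad \gamma_+=\beta-\alpha,\qquad \zeta_+=-\alpha.$$

We have $\delta\int m\,dt\in[0.79L,1.21L]$. In terms of initial values, (14) therefore gives

$$\alpha_+\in\gamma+[2.7L,5.3L],\qquad \beta_+\in\zeta+[4.3L,5.7L],$$
$$\gamma_+\in\beta+[8.8L,9.2L],\qquad \zeta_+\in[0.8L,1.2L].$$

Thus $2.7L\le L_+\le10.3L$, and (A1) follows. The row spread has increased by at most $4L/100$ and the column spread by at most $\delta L$. This gives (A2).

At the end of the round, $s_i\ge L/2$. After a row round, (13) and (11) place the new point (2) in $D_{\xi_2}(ac_*+O(\varepsilon))$. After a column round it lies in $D_{\xi_0}(\frac{1+a}2c_*+O(\varepsilon))$. Since $a<1$ was fixed before $\varepsilon$, (A3) holds in both cases. □

**6.3. Proof of Theorem 1.1.** Part (a) is Proposition 3.1. For (b), start from an admissible state with $L$ large. Proposition 6.1 yields infinitely many rounds, with values $L_1,L_2,\dots$.

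Let $t$ belong to round $r\ge2$. Then $\delta t\le4L_r\le44L_{r-1}$. Consider the player who is not moving. His previous generation had weight at least $1/2$ for a time $0.8L_{r-1}/\delta$ in round $r-1$. It therefore has weight at least $1/200$ in his time average.

Each strategy of that generation satisfies $\zeta^j(t)\ge L_r/30\ge\delta t/120$. By (RD), $\zeta^j(t)/t$ is, up to $O(1/t)$, its payoff loss relative to the current strategy of the same type, against the opponent's time average.

Hence, at every accumulation point of $(X_t,Y_t)$, some player puts weight at least $1/200$ on strategies that earn at least $\delta/120$ less than a best reply. No such point is an equilibrium. The average cannot converge, since by [9, §5] its limit would be one. □

**7. Initial conditions.** We now prove Theorem 1.2. We add dominated strategies that lead most initial conditions to an admissible state and then disappear.

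Fix $c^\circ\in(c_-,c_*)$. Choose an open ball whose closure lies in the interior of $D_{\xi_0}(c^\circ)$ for all small $\varepsilon$, and whose center corresponds by (2) to rational frequencies $(x^\circ,y^\circ)$. Let $K$ be a large common denominator.

Add *copies* of each strategy of generation $0$, so that row $(i,0)$ and its copies number $Kx^{\circ i}$, and likewise for the columns. Also give each player $K$ further strategies, called *starters*. Each player now has $2K+6$ strategies.

Let $\mathcal O$ be the open set of initial conditions such that:

- the type frequencies of generation $0$, copies included, give a point of the ball;
- for each player, the starters have total weight within $10^{-3}$ of $1/2$, and generations $1$ and $2$ have total weight less than $10^{-3}$;
- every frequency exceeds a constant $c_0>0$.

A uniform point of a simplex is a normalized vector of independent exponential variables. By the law of large numbers, we can choose $K$ and then $c_0$ so that $\mathcal O$ contains the barycenter and has relative measure greater than $1-\kappa$. Take $\varepsilon$ so small that also $\log(1/c_0)<1/\varepsilon$. Then take $L$ large, and finally $M$ large.

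The new payoffs are as follows. A copy earns $\delta$ less than its original and has the same effect on the opponent. A starter always earns $-M$. Against a starter, the original strategies of generation $0$ earn $0$. Those of generation $k=1,2$ earn $-MLe_k/\log2$, where $(e_1,e_2)=(1.1,0.6)$ for the rows and $(0.5,0.4)$ for the columns. For now, the original payoffs are exactly (1). All estimates below are uniform on the closure of $\mathcal O$.

*Disappearance of the starters.* Consider the interval $[0,M^{-1/2}]$ as $M\to\infty$. Payoffs that do not contain $M$ have a vanishing effect. The odds of the starters against generation $0$ decay like $e^{-Mt}$, and the odds of generations $1$ and $2$ decrease. Since $\int_0^\infty(1+e^s)^{-1}ds=\log2$, the integral of $M$ times the weight of the starters is within one percent of $\log2$.

At the end of this interval the starters are negligible, and the aggregated point $z$ of generation $0$ has moved by $o(1)$. The log-ratios $(\alpha,\beta,\gamma,\zeta)$ are within $L/50$ of $(1.1L,\,0.6L,\,0.5L,\,0.4L)$. The spreads are $O(\log(1/c_0))$.

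*Disappearance of the copies.* Continue for a time $L/(10\delta)$. As long as all four log-ratios exceed $L/4$, the aggregated point obeys $\dot z=Z_\xi(z)+O(e^{-L/4})$. Here $\xi$ differs from $\xi_0$ only through $\mu$: each forcing term is $\delta$ times a difference of shares of copies. These shares decay logistically at rate $\delta$.

Argue as in Step 2 of §6.2, using Proposition 5.1 for a time $2/(\varepsilon\delta)$ and Proposition 5.3 afterward. The point $z$ remains in $D_{\xi_0}(c^\circ+O(\varepsilon))$.

As in a row round, (14) holds with $m=0$ and integrated errors at most $L/100$, and the column spread remains less than $\delta L/2$. So the log-ratios do stay above $L/4$, and they end within $3L/100$ of $(L,L,L,L/2)$. The odds of the copies against their originals are now at most $e^{-L/10}/c_0$. The relative frequencies of the original strategies therefore form an admissible state for a row round.

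*Conclusion.* These two phases take a fixed finite time. By continuity, admissibility at their end persists in all sufficiently close games, uniformly on $\mathcal O$. Restrict to the nonempty open set of such games whose $9\times9$ part is nearby, and in which each added strategy is dominated by an original one with margin greater than $\delta/2$.

Count time from the end of the second phase. The effect of the added strategies on the payoffs of the original ones is at most $e^{-L/20-\delta t/2}$. In round $r$ this is at most $e^{-L_r/30}$. Indeed, $L_1\le1.1L$, and $\delta t/2\ge L_{r-1}\ge L_r/11$ for $r\ge2$. Proposition 6.1 and the argument of §6.3 give (b) on $\mathcal O$. Proposition 3.1 gives (a). □

**8. Comments.**

(1) By [9, Proposition 5.1], the limit sets obtained here are internally chain transitive under (BRD). Since all type frequencies stay bounded below, each player has at least three pure best replies at every point of these sets. The theorem of [9] therefore cannot be sharpened by discarding the best-reply orbits that run inside such indifference sets, even for generic games and almost all replicator orbits. There is no conflict with [3], which concerns periodic sequences of pure profiles.

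(2) By the proof of Proposition 3.1, our $9\times9$ games are weakly acyclic and have no ties. In such games the minimal attractors of (RD) are exactly the strict equilibria (Abbadi, Laraki, and Mertikopoulos [1]). Theorem 1.1 shows that their basins need not be dense, and that the remaining orbits need not approach equilibrium even on average.

(3) The proof gives no numerical values for $\nu$, $\varepsilon$, and $\eta$, and we do not claim that nine strategies are needed. It uses an improvement cycle in the small game. It therefore leaves open whether (b) can occur in a two-player ordinal potential game.
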